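\documentclass[envcountsect, envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vbl}{\ensuremath{{\rm vbl}}}

\begin{document}
\pagestyle{headings}
\title{A Short Proof of the Size Bounds for\\ Almost Disjoint CNF Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  In a $(k,d)$-CSP, variables have $d$ possible values and every
  constraint rules out one assignment to $k$ of them. The CSP is
  {\em $\ell$-disjoint} if any two constraints share fewer than $\ell$
  variables. Let $m_\ell(k,d)$ be the largest number of constraints up
  to which all such CSPs are satisfiable. For $d \geq 2$ and
  $2 \leq \ell \leq k$, we give a short, self-contained proof of
  Scheder's bounds
  $$
  \frac{1}{k} \left(\frac{d^k}{ed^{\ell -1}k}\right)^{1+\frac{1}{\ell -1}}
  \leq m_{\ell}(k,d) <
  c\left(k^2\ell^{-1}\ln(d)d^k\right)^{1+\frac{1}{\ell -1}} \ ,
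  $$
  with $c = 2e^2$. In place of the Lov\'asz Local Lemma we use a single
  union bound, applied to a set of variables that maximizes a weighted
  probability. The same proof raises the lower bound on the size of an
  unsatisfiable $\ell$-disjoint $(k,d)$-CSP by a factor of at least
  $k/\ell$.
\end{abstract}

\section{Introduction}

How many clauses does it take to make a $k$-CNF formula unsatisfiable?
If clauses may overlap freely, the answer is $2^k$. Now ask for a
{\em linear} formula, in which no two clauses share more than one
variable. Unsatisfiable formulas of this kind still exist for every
$k$~\cite{PSZ09,Scheder07}, but the price is roughly squared:
Scheder~\cite{Scheder08} showed that the answer becomes $4^k$, up to a
factor polynomial in $k$. His theorem also covers larger overlaps and
larger domains, and this general theorem is the one we prove here.

The known proofs of the lower bound follow a plan that Erd\H{o}s and
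Lov\'asz~\cite{EL75} devised for hypergraph coloring (see
\cite{KMRT01,KK09} for later work on that problem). One singles out the
variables of high degree, removes them from the constraints according
to some rule, bounds the degrees in what is left, and applies the Local
Lemma. The shortest versions we know are those of
Scheder~\cite{Scheder10} and of Chandrasekaran, Goyal and
Haeupler~\cite{CGH10}. In all of them, the real work is done by the
Local Lemma. It supplies the fact, due for CNF formulas to
Kratochv\'{\i}l, Savick\'y and Tuza~\cite{KST93}, that an unsatisfiable
formula has a variable of high degree.

Our main simplification is that such a variable can be found directly.
Allow yourself to ignore all constraints that touch a set $S$ of
variables, at a fixed price per variable. Choose $S$ so that the
probability of satisfying the other constraints, after paying the
price, is as large as possible. Then one union bound shows that every
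variable of $S$ has high degree. This needs no induction, no
conditional probabilities and no dependency graph. The rest of the
lower bound consists of deleting such a variable, repeating, and
counting the deleted literals. Variables are never ranked or classified
by their degree in the original formula.

Several ingredients have predecessors. The union bound is the one that
drives the usual induction for the Local Lemma. It also drives the
counting method of Rosenfeld~\cite{Rosenfeld20}, which Wanless and
Wood~\cite{WW22} used to obtain the degree bound without the Local
Lemma. Their argument is the closest to ours. It establishes a ratio
inequality for all sets of variables by induction, and chains this
inequality along each constraint. The maximizing choice makes both
steps unnecessary. Choices of this type are familiar from work on the
sunflower lemma~\cite{ALWZ21}, though we have not seen one used for the
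present purpose. Applying a local criterion repeatedly, while keeping
track of shortened clauses, appears in the $\Omega(k2^k)$ bound
of~\cite{Scheder07}. For linear formulas, the sum that we obtain is the
one in a lemma of Welzl~\cite[Lemma~2.4]{Scheder10}.

For the upper bound we claim no new idea, only a shorter route. The
earlier proofs first build a dense hypergraph and then choose the
literals. We do both in one greedy loop, which combines the greedy
packing of~\cite{Scheder08} with the greedy choice of literals
from~\cite[Lemma~7]{CGH10}. Arranging the variables in $k$ blocks, as
in the algebraic construction used in~\cite{Scheder10}, reduces the
packing estimate to Gilbert's one-line count for
codes~\cite{Gilbert52}.

\subsection{Notation and Terminology}

Variables take values in $\{0,\dots,d-1\}$, where $d \geq 2$. A
{\em literal} has the form $x \ne b$. A {\em constraint} $C$ is a set
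of literals on distinct variables, and $\vbl(C)$ is the set of these
variables. An assignment {\em violates} $C$ if it makes all literals of
$C$ false, and {\em satisfies} $C$ otherwise. Thus a uniformly random
assignment violates $C$ with probability $d^{-|C|}$.

A {\em CSP} is a finite list $F$ of constraints, possibly with
repetitions. It is {\em satisfiable} if some assignment satisfies all
of them. We write $|F|$ for the length of the list and $\deg(x,F)$ for
the number of its constraints in which $x$ occurs. In a
{\em $(k,d)$-CSP}, all constraints have exactly $k$ literals. We call
$F$ {\em $\ell$-disjoint} if any two entries of the list share fewer
than $\ell$ variables. Linear $k$-CNF formulas are the case
$\ell = d = 2$.

\subsection{Results}

Let $m_\ell(k,d)$ be one less than the minimum number of constraints in
an unsatisfiable $\ell$-disjoint $(k,d)$-CSP.

\begin{theorem}[Scheder~\cite{Scheder08}]
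  For all $d \geq 2$ and $2 \leq \ell \leq k$,
  $$
  \frac{1}{k} \left(\frac{d^k}{ed^{\ell -1}k}\right)^{1+\frac{1}{\ell -1}}
  \leq m_{\ell}(k,d) <
  2e^2 \left(k^2\ell^{-1}\ln(d)d^k\right)^{1+\frac{1}{\ell -1}} \ .
  $$
  \label{main}
\end{theorem}

In~\cite{Scheder08} the constant is left unspecified and the range of
$\ell$ is implicit: for $\ell=1$ the exponent is undefined, and for
$\ell>k$ disjointness is no restriction. From now on we write
$\gamma := 1+\frac{1}{\ell-1}$, so $1 < \gamma \leq 2$.

The lower bound comes out in a stronger form, with $1/\ell$ in place of
the leading $1/k$ (Theorem~\ref{many}). In particular, for $k \geq 2$
every unsatisfiable linear $k$-CNF formula has more than
$$
\frac{4^k}{8e^2(k-1)^2}
$$
clauses, which matches the improved bound of~\cite{Scheder10}.

\section{A Lower Bound}

We begin by finding one variable of high degree.

\begin{lemma}
  Let $F$ be an unsatisfiable CSP in which every constraint has at
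  least $r \geq 1$ literals. Then $\deg(x,F) > \frac{d^r}{er}$ for some
  variable $x$.
  \label{one}
\end{lemma}

\begin{proof}
  For a set $S$ of variables of $F$, let $P(S)$ be the probability that
  a uniformly random assignment satisfies all constraints that
  {\em avoid} $S$, that is, have no variable in $S$. Put
  $\lambda := 1+\frac1r$ and
  $$
  \text{choose $S$ so that } P(S)\,\lambda^{-|S|} \text{ is maximum.}
  $$
  The set of all variables has $P=1$, so $P(S)>0$. Since
  $P(\emptyset)=0$, we can pick some $x \in S$.

  Suppose an assignment is counted by $P(S)$ but not by
  $P(S\setminus\{x\})$. Then it violates a constraint $C$ with
  $x \in \vbl(C)$, and it satisfies all constraints avoiding
  $S \cup \vbl(C)$. For fixed $C$, these two events concern disjoint
  sets of variables and are therefore independent. By the union bound,
  \begin{equation}
    P(S) - P(S\setminus\{x\}) \leq
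    \sum_{C:\, x \in \vbl(C)} d^{-|C|}\, P(S \cup \vbl(C)) \ .
    \label{union}
  \end{equation}
  The choice of $S$ gives $P(S\setminus\{x\}) \leq P(S)/\lambda$ on the
  left and $P(S \cup \vbl(C)) \leq \lambda^{|C|-1}P(S)$ on the right.
  Multiplying by $\lambda/P(S)$, and using $\lambda \leq d$ and
  $\lambda^r < e$, we get
  $$
  \frac1r = \lambda - 1 \leq
  \sum_{C:\, x \in \vbl(C)} \left(\frac{\lambda}{d}\right)^{|C|}
  < \deg(x,F)\,\frac{e}{d^r} \ ,
  $$
  as claimed. \qed
\end{proof}

An unsatisfiable CSP stays unsatisfiable when we delete literals, so we
can use the lemma again and again.

\begin{theorem}
  Let $d \geq 2$, $2 \leq \ell \leq k$ and $r := k-\ell+1$. Every
  unsatisfiable $\ell$-disjoint $(k,d)$-CSP has more than
  $\frac{1}{\ell}\left(\frac{d^r}{er}\right)^{\gamma}$ constraints.
  \label{many}
\end{theorem}

\begin{proof}
  Let $m$ be the number of constraints, $D := \frac{d^r}{er}$ and
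  $N := \lceil D^{1/(\ell-1)} \rceil$. In each of the rounds
  $s = 0,\dots,N-1$, take a variable $x$ that occurs in more than $D$
  of the current constraints (Lemma~\ref{one}), and delete its literal
  from each of them that still has more than $r$ literals.

  A constraint that keeps $x$ in round $s$ has already lost $\ell-1$ of
  the at most $s$ variables chosen earlier. By $\ell$-disjointness,
  these $\ell-1$ variables together with $x$ determine the constraint.
  So round $s$ deletes more than $D - \binom{s}{\ell-1}$ literals. No
  constraint ever loses more than $\ell-1$ literals, hence
  $$
  (\ell-1)\,m > \sum_{s=0}^{N-1}\left(D - \binom{s}{\ell-1}\right)
  = ND - \binom{N}{\ell} \geq ND - \frac{ND}{\ell} \ ,
  $$
  where the last step uses $(N-1)^{\ell-1} \leq D$. Thus
  $m > ND/\ell \geq D^\gamma/\ell$. \qed
\end{proof}

\noindent
\textbf{Proof of the lower bound in Theorem~\ref{main}.}
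Only rounding remains. An unsatisfiable $\ell$-disjoint $(k,d)$-CSP has
$m \geq d^k \geq k$ constraints, since each constraint excludes a
$d^{-k}$ fraction of the assignments. With $r$ and $D$ as above,
Theorem~\ref{many} and $r \leq k-1$ give
$$
\frac1k\left(\frac{d^k}{ed^{\ell-1}k}\right)^{\gamma}
= \left(\frac rk\right)^{\gamma}\frac{D^\gamma}{k}
\leq \frac{k-1}{k}\,m \leq m-1 \ . \eqno\Box
$$

\section{The Upper Bound}

We add constraints one at a time, each excluding as many of the
surviving assignments as its variables permit. Put
$$
L := k\ln(d)d^k \ , \qquad B := \binom{k}{\ell} \ , \qquad
q := \left\lceil (BL)^{\frac{1}{\ell-1}} \right\rceil \ .
$$
Take $k$ disjoint blocks of $q$ variables each. A {\em transversal}
consists of one variable from each block. Start with the empty CSP $F$,
and repeat the following step as long as $|F| < qL$.

\begin{quote}
  Pick a transversal that shares fewer than $\ell$ variables with every
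  constraint of $F$. Among the $d^k$ constraints on this transversal,
  add one that is violated by the largest number of satisfying
  assignments of $F$.
\end{quote}

A suitable transversal always exists: each constraint of $F$ rules out
at most $Bq^{k-\ell}$ of the $q^k$ transversals, and
$|F|\,Bq^{k-\ell} < BL\,q^{k-\ell+1} \leq q^k$. Every assignment
violates exactly one of the $d^k$ candidate constraints, so each step
removes at least a $d^{-k}$ fraction of the satisfying assignments. At
the end, their number is at most
$$
d^{kq}\left(1-d^{-k}\right)^{qL} < d^{kq}\,e^{-qL/d^k} = 1 \ .
$$
So $F$ is an unsatisfiable $\ell$-disjoint $(k,d)$-CSP with
$\lceil qL \rceil$ constraints. Since $BL \geq 1$ and
$B \leq (ek/\ell)^\ell$,
\begin{equation}
  m_\ell(k,d) < qL \leq 2B^{\frac{1}{\ell-1}}L^{\gamma}
  \leq 2\left(\frac{ekL}{\ell}\right)^{\gamma}
  \leq 2e^2\left(k^2\ell^{-1}\ln(d)d^k\right)^{\gamma} \ .
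  \label{upper}
\end{equation}
Both halves of Theorem~\ref{main} are now proved. $\hfill\Box$\\

For $\ell=d=2$, the second inequality in (\ref{upper}) gives
$m_2(k,2) < \ln(2)^2k^3(k-1)4^k$. This includes the bound
$\ln(2)k^44^k$ stated in~\cite{Scheder08} for linear $k$-CNF formulas.

\section{Conclusions and Open Problems}

Theorem~\ref{main} rests on one maximizing choice and two greedy loops.
Scheder~\cite{Scheder08} asked for a good lower bound that avoids the
Local Lemma. The proof above never invokes it, although
(\ref{union}) shows that the two arguments are related.

Two other questions from~\cite{Scheder08} are untouched by our proof.
We treat every deleted literal as false, and this costs the factor
$d^{\ell-1}$ in the denominator of the lower bound. Can this loss be
avoided? Also, our construction is deterministic, but it inspects all
$d^{kq}$ assignments. Is there an explicit unsatisfiable linear $k$-CNF
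formula with $2^{O(k)}$ clauses?

\end{document}
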